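\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smax}{\sigma_\mathtt{max}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Greedy Proof of the Near Optimality\\ of LogSumExp Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Samakhoana and Grimmer proved that a convex function on $\R^d$ that is $1$-smooth in the
infinity norm has uniform distance at least $\gamma(d)\approx 0.40726\ln(d)$ from the max
function, where $\gamma(d)$ is an explicit maximum over chains of integers. We give a short
proof of their theorem. Starting at the origin, we repeatedly raise the coordinates with the
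smallest partial derivatives, so that the max grows at least twice as fast as the smooth
function. The argument needs only convexity and the descent lemma, and it extends to every
$p$-norm. Separately, we observe that a classical random choice of steps shows LogSumExp to be
asymptotically optimal.
\end{abstract}

\section{Introduction}

We study how closely a smooth convex function can approximate
$\smax(x)=\max_{i=1,\dots,d}x_i$. A differentiable $f\colon\R^d\to\R$ is called $1$-smooth in
$\|\cdot\|_\infty$ if
\begin{equation}\label{eq:smooth}
  \|\nabla f(x)-\nabla f(y)\|_1\le\|x-y\|_\infty\qquad\forall x,y\in\R^d.
\end{equation}
Its error as an approximation is $\|f-\smax\|_\infty:=\sup_{x\in\R^d}|f(x)-\smax(x)|$. Two uses
of such approximations explain the interest in making this error small.

\noindent{\it (i) In optimization,} replacing a finite maximum by $f$ makes accelerated gradient
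methods available. The leading term of the resulting iteration bound is proportional to the
square root of the error~\cite{Nesterov,BeckTeboulle}.

\noindent{\it (ii) In machine learning,} $\nabla f(x)$ serves as a stable randomized choice among
$d$ options with scores $x$. The error controls how far the expected score falls short of the
best one~\cite{Epasto}.

The best achievable error is
\[
  \delta^\star(d):=\inf\left\{\|f-\smax\|_\infty \;:\; f\colon\R^d\to\R
  \text{ is convex and $1$-smooth in }\|\cdot\|_\infty\right\}.
\]
The function $f_\mathtt{LSE}(x)=\ln(\sum_i\exp(x_i))$ is convex, satisfies~\eqref{eq:smooth},
and lies between $\smax$ and $\smax+\ln(d)$~\cite{Nesterov}. Subtracting $\frac12\ln(d)$ from it
shows that $\delta^\star(d)\le\frac12\ln(d)$. This note is about bounds in the other direction.

\subsection{Our Contributions}

Call a sequence of integers $1=j_0<j_1<\dots<j_k=d$, of any length, a \emph{chain}, and let
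\begin{equation}\label{eq:gamma}
  \gamma(d):=\max_{\text{chains}}\ \sum_{\ell=1}^k\left(1-\frac{j_{\ell-1}}{j_\ell}\right)^2 .
\end{equation}
Our main contribution is a simpler proof of the following result.

\begin{theorem}[Samakhoana and Grimmer~{\cite[Theorem 1.1]{SG}}]\label{thm:main}
Every $d\ge2$ satisfies
\[ \delta^\star(d)\ge\gamma(d). \]
Moreover, the equation $2\beta\ln\beta-\beta+1=0$ has exactly one solution $\beta\in(0,1)$, and
$\gamma(d)/\ln(d)\to2\beta(1-\beta)\ge0.40726$ as $d\to\infty$.
\end{theorem}

We show that for \emph{every} convex $1$-smooth $f$, whether or not it resembles $\smax$, a
greedy rule finds a point $z$ with
\begin{equation}\label{eq:witness}
  \smax(z)\ge4\gamma(d)\qquad\text{and}\qquad f(z)\le f(0)+2\gamma(d).
\end{equation}
So $f$ errs by at least $\gamma(d)$ at $0$ or at $z$. Section~\ref{sec:main} gives the proof
from first principles. It also recovers the two refinements contained in the proof in~\cite{SG}:
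explicit bounds on $\gamma(d)$, and a version of the theorem for each $p$-norm.

Theorem~\ref{thm:main} places $\delta^\star(d)/\ln(d)$ asymptotically between $0.40726$ and
$0.5$. As a supplement, we note that random steps in place of greedy ones identify the limit.

\begin{theorem}\label{thm:half}
As $d\to\infty$, one has $\delta^\star(d)/\ln(d)\to\frac12$.
\end{theorem}

This says nothing about a fixed dimension, whereas $\gamma(d)$ is the exact answer for
$d=2,3$~\cite[Theorem 1.2]{SG}. Theorem~\ref{thm:half} plays no part in the proof of
Theorem~\ref{thm:main}.

\subsection{Related Works}

\noindent{\bf The Original Proof.} The quantity $\gamma(d)$, the idea of accumulating error along
a chain, and the use of nearly geometric chains with ratio $\beta$ all come from~\cite{SG}, which
contains the only earlier proof of Theorem~\ref{thm:main} that we know. That proof first
determines the gradients of a smoothing. It averages $f$ over all permutations, shows that
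$\nabla f$ takes values in the simplex, and computes the limit of $\nabla f$ along certain rays.
These limits are then inserted in the cocoercivity inequality~\cite[Theorem 5.8]{Beck}. One could
instead compare values of the conjugate $f^*$ on nested faces of the simplex, but this calls on
the duality between smoothness and strong convexity~\cite[Theorem 5.26]{Beck}. Our argument works
whatever the gradients are. It uses no symmetrization, simplex lemma, limit along rays,
cocoercivity or duality.

\noindent{\bf Other Lower Bounds.} Bounds of order $\ln(d)$ also follow from Epasto et
al.~\cite{Epasto} and from the coin-flipping bound of Cesa-Bianchi et al.~\cite{CB97} for
prediction with expert advice. In~\cite{SG}, both are credited with the constant $1/8$. Our proof
of Theorem~\ref{thm:half} is the same coin-flipping argument, applied directly to $f$. It gains a
factor of four over~\cite[Appendix A]{SG} because its steps range over $[-1,1]$, while the regret
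bound quoted there is for losses in $[0,1]$.

\noindent{\bf Sources of the Technique.} Adversaries that keep shrinking a set of surviving
candidates are classical in online learning~\cite{Littlestone}, as are adversaries whose moves
favor no candidate on average~\cite{GPS}. Measuring a lopsided step from the midpoint of its range
is familiar from proofs of Hoeffding's lemma~\cite{Hoeffding}. The three-point
inequality~\eqref{eq:three} is standard in the analysis of first-order methods. What we add is
the observation that these ingredients produce exactly $\gamma(d)$.

\subsection{The Greedy Step in Two and Three Dimensions}

Two small cases motivate the construction. For $d=2$, one of the two points $z=\pm(1,-1)$ has
$\ip{\nabla f(0),z}\le0$. Moving there from the origin raises $\smax$ by $1$ and, by smoothness,
raises $f$ by at most $1/2$. This is~\eqref{eq:witness} with $\gamma(2)=1/4$.

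For $d=3$, the candidates for $z$ are the three permutations of $\frac19(16,-8,-8)$. They sum to
zero, so any given gradient has a nonpositive inner product with one of them. They are at distance
$16/9$ from the origin but only $4/3$ from $x=\frac19(4,4,4)$, and convexity lets us linearize at
$x$ for free. Thus $\smax$ rises by $16/9$ and $f$ by at most $\frac12(4/3)^2=8/9$. This
is~\eqref{eq:witness} with $\gamma(3)=4/9$. In general, we take one such step for each link of a
chain.

\section{Proof of Theorem~\ref{thm:main} -- A Greedy Lower Bound}\label{sec:main}

Let $f$ be convex and $1$-smooth in $\|\cdot\|_\infty$. Integrating~\eqref{eq:smooth} along a
segment gives the descent lemma,
\[
  f(z)-f(x)-\ip{\nabla f(x),z-x}
  =\int_0^1\ip{\nabla f(x+s(z-x))-\nabla f(x),z-x}ds\le\tfrac12\|z-x\|_\infty^2 .
\]
Adding the convexity inequality $f(x)+\ip{\nabla f(x),y-x}\le f(y)$ yields
\begin{equation}\label{eq:three}
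  f(z)\le f(y)+\ip{\nabla f(x),z-y}+\tfrac12\|z-x\|_\infty^2\qquad\forall x,y,z\in\R^d .
\end{equation}
Write $\one_S$ for the indicator vector of a set $S$ of coordinates.

\begin{lemma}\label{lem:step}
Let $y\in\R^d$, let $S$ be a set of $j$ coordinates, let $1\le i<j$, and put $t=2(1-i/j)$. Then
there are a set $T\subset S$ of $i$ coordinates and a point $z\in\R^d$ with
\[
  z_m=y_m+t^2\quad\forall m\in T\qquad\text{and}\qquad f(z)\le f(y)+\tfrac12t^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $r=i/j$ and $x=y+t(1-2r)\one_S$. Let $T$ consist of the $i$ coordinates in $S$ at which
$\nabla f(x)$ is smallest, breaking ties arbitrarily, and set
\[ z=y+2t(\one_T-r\one_S). \]
Each coordinate in $T$ rises by $2t(1-r)=t^2$. The average of $\nabla f(x)$ over $T$ is at most
its average over $S$, which says that $\ip{\nabla f(x),z-y}\le0$. Finally,
$z-x=t(2\cdot\one_T-\one_S)$ has all entries in $\{0,\pm t\}$. So~\eqref{eq:three} gives
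$f(z)\le f(y)+\frac12t^2$.
\end{proof}

Fix a chain attaining the maximum in~\eqref{eq:gamma}. Starting from $y=0$ and
$S=\{1,\dots,d\}$, apply the lemma with $i=j_{k-1},\dots,j_0$ in turn, each time taking the output
$(z,T)$ as the next input $(y,S)$. The values of $t^2$ add up to $4\gamma(d)$, and the single
coordinate left at the end belonged to $T$ at every step. Hence the final point $z$
satisfies~\eqref{eq:witness}, and
\[
  2\gamma(d)\le[\smax(z)-f(z)]+[f(0)-\smax(0)]\le2\|f-\smax\|_\infty .
\]
This proves $\delta^\star(d)\ge\gamma(d)$.

\medskip
\noindent{\bf The Growth of $\gamma(d)$.} The function $\phi(r)=(1-r)^2/\ln(1/r)$ is positive on
$(0,1)$ and tends to zero at both ends. It therefore attains its maximum $c$ at a zero of
\[
  \phi'(r)=\frac{(1-r)(2r\ln r-r+1)}{r(\ln r)^2}.
\]
The factor $2r\ln r-r+1$ is strictly convex and vanishes at $r=1$, so it has at most one zero in
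$(0,1)$. Thus $\beta$ exists, is unique, and maximizes $\phi$. Substituting
$\ln(1/\beta)=(1-\beta)/(2\beta)$ gives $c=2\beta(1-\beta)$. Since $\ln(3.5)<1.25277$, we also
have $c\ge\phi(2/7)=25/(49\ln(3.5))>0.40726$. The claimed limit now follows from the bounds
\begin{equation}\label{eq:bounds}
  c\ln\big(\beta(1-\beta)d\big)\le\gamma(d)\le c\ln(d).
\end{equation}

For the upper bound, the $\ell$th term of~\eqref{eq:gamma} is at most $c\ln(j_\ell/j_{\ell-1})$
because $\phi\le c$, and these logarithms telescope. For the lower bound, let $n_0=1$ and
$n_\ell=\lceil n_{\ell-1}/\beta\rceil$, and choose $k\ge0$ with $n_k<d\le n_{k+1}$. Each of the
first $k$ terms for the chain $n_0<\dots<n_k<d$ is at least $(1-\beta)^2=c\ln(1/\beta)$, so
$\gamma(d)\ge c\ln(\beta^{-k})$. It remains to note that $n_\ell\le1+n_{\ell-1}/\beta$ gives
\[
  d\le n_{k+1}\le1+\beta^{-1}+\dots+\beta^{-(k+1)}\le\frac{\beta^{-k}}{\beta(1-\beta)} .
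\]
This completes the proof of Theorem~\ref{thm:main}. \hfill$\Box$

\medskip
The two sides of~\eqref{eq:bounds} differ by $c\ln(2/c)\le2/e<1$. So~\eqref{eq:bounds} implies
the explicit bounds in~\cite[(2.6)]{SG}, which have the same right side and a gap of $2(d-1)/d$.

\medskip
\noindent{\bf Extension to $p$-Norms.} Let $1\le p\le\infty$ and $1/p+1/q=1$, and suppose instead
that $f$ is convex with $\|\nabla f(x)-\nabla f(y)\|_q\le\|x-y\|_p$ for all $x,y$. For sets
$T\subset S$ of sizes $1\le i<j$, the number $t_{i,j}:=\|\one_T/i-\one_S/j\|_q$ depends only on
the sizes. The general bound proved in~\cite[Section 2]{SG} is
\begin{equation}\label{eq:pnorm}
  \|f-\smax\|_\infty\ge\max_{\text{chains}}\ \frac14\sum_{\ell=1}^k t_{j_{\ell-1},j_\ell}^2 .
\end{equation}
It follows from the same iteration once we check Lemma~\ref{lem:step} with $t=t_{i,j}$.
Inequality~\eqref{eq:three} holds with $\|z-x\|_p$, by the same derivation. Put $r=i/j$ and
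\[
  (a,b)=\begin{cases}
    t^{2-q}\big((1/i-1/j)^{q-1},\,(1/j)^{q-1}\big) & \text{if } q<\infty,\\
    (t/i,\,0) & \text{if } q=\infty \text{ and } j\ge2i,\\
    (0,\,t/(j-i)) & \text{if } q=\infty \text{ and } j<2i.
  \end{cases}
\]
These values come from the equality case of H\"older's inequality: for any $T\subset S$ of these
sizes, the vector $v=a\one_T-b\one_{S\setminus T}$ satisfies
\[
  \|v\|_p=t\qquad\text{and}\qquad(a+b)(1-r)=\ip{v,\one_T/i-\one_S/j}=t^2 .
\]
Set $x=y+(b-r(a+b))\one_S$, choose $T$ from $\nabla f(x)$ as before, and let
$z=y+(a+b)(\one_T-r\one_S)$. The coordinates in $T$ rise by $t^2$, while
$\ip{\nabla f(x),z-y}\le0$ and $z-x=v$. Hence $f(z)\le f(y)+\frac12t^2$, which
proves~\eqref{eq:pnorm}.

\section{Proof of Theorem~\ref{thm:half} -- Random Steps}

Let $W_n$ be the sum of $n$ independent vectors drawn uniformly from $\{-1,1\}^d$, and put
$\mu_{n,d}=\E[\smax(W_n)]/\sqrt n\ge0$. We use the classical asymptotics for the maximum of
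independent random walks (see~\cite[Section 3.7]{CBL} or~\cite[(4)]{OP}):
\begin{equation}\label{eq:walks}
  \lim_{d\to\infty}\lim_{n\to\infty}\frac{\mu_{n,d}}{\sqrt{2\ln(d)}}=1 .
\end{equation}
Let $f$ be convex and $1$-smooth in $\|\cdot\|_\infty$, and set $t=\mu_{n,d}/\sqrt n$. For
$\ell=1,\dots,n$, apply~\eqref{eq:three} with $x=y=tW_{\ell-1}$ and $z=tW_\ell$. The inner product
has mean zero, since $W_\ell-W_{\ell-1}$ has mean zero and is independent of $W_{\ell-1}$. Summing
over $\ell$ gives the analogue of~\eqref{eq:witness},
\[
  \E[\smax(tW_n)]=\mu_{n,d}^2\qquad\text{and}\qquad
  \E[f(tW_n)]\le f(0)+\tfrac12nt^2=f(0)+\tfrac12\mu_{n,d}^2 .
\]
As before, $\delta^\star(d)\ge\mu_{n,d}^2/4$, and this holds for every $n$. By~\eqref{eq:walks},
$\liminf_{d\to\infty}\delta^\star(d)/\ln(d)\ge\frac12$. LogSumExp supplies the matching bound
$\delta^\star(d)\le\frac12\ln(d)$. \hfill$\Box$

{\small
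\begin{thebibliography}{11}

\bibitem{Nesterov} Y.~Nesterov. Smooth minimization of non-smooth functions.
\emph{Mathematical Programming}, 103(1):127--152, 2005.

\bibitem{BeckTeboulle} A.~Beck and M.~Teboulle. Smoothing and first order methods: A unified
framework. \emph{SIAM Journal on Optimization}, 22(2):557--580, 2012.

\bibitem{Epasto} A.~Epasto, M.~Mahdian, V.~Mirrokni, and M.~Zampetakis. Optimal
approximation--smoothness tradeoffs for soft-max functions. In \emph{Advances in Neural
Information Processing Systems}, 2020. arXiv:2010.11450.

\bibitem{SG} T.~Samakhoana and B.~Grimmer. An elementary proof of the near optimality of
LogSumExp smoothing. arXiv:2512.10825, 2025.

\bibitem{Beck} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem{CB97} N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~P.~Helmbold, R.~E.~Schapire, and
M.~K.~Warmuth. How to use expert advice. \emph{Journal of the ACM}, 44(3):427--485, 1997.

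\bibitem{Littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new
linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem{GPS} N.~Gravin, Y.~Peres, and B.~Sivan. Towards optimal algorithms for prediction with
expert advice. In \emph{ACM--SIAM Symposium on Discrete Algorithms}, pages 528--547, 2016.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge
University Press, 2006.

\bibitem{OP} F.~Orabona and D.~P\'al. Optimal non-asymptotic lower bound on the minimax regret of
learning with expert advice. arXiv:1511.02176, 2015.

\end{thebibliography}
}

\end{document}
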